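# Spatially Clustered Regression with Continuous Covariates: One Spanning Tree Can Outperform the Whole Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatially clustered coefficient regression, a fusion penalty on a spanning tree serves as a cheap substitute for the penalty on the full neighborhood graph. We ask whether deleting edges can also improve the rate of convergence, and show that it can. Let the covariates be Gaussian fields of smoothness $\nu$, observed at $n$ grid locations in a fixed square. For $\nu<1$, the optimally tuned graph lasso has worst-case mean squared error $n^{-(1-\nu)/(2+2\nu)}$, up to logarithms. For $1<\nu<2$, it is inconsistent at a fixed two-cluster coefficient, under every tuning. The lasso on a single Hilbert path, uniform spanning tree or random minimum spanning tree has error at most $n^{-(4-2\nu)/(10+7\nu)+o(1)}$. For the exponential covariance the two rates are $n^{-1/6}$ and $n^{-2/9}$, and the minimax rate is $n^{-1/3}$. The comparison is made with a known intercept. The lower bounds for the graph lasso also hold when a spline intercept is fitted.

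*Keywords:* Forest lasso; Graph lasso; Infill asymptotics; Local collinearity; Spatial coefficient clustering.

## 1 Introduction

Regression relationships over a large region are often stable within subregions and change abruptly between them. A common way to estimate such a pattern is to give each location its own coefficient vector and penalize differences between neighbors. Penalizing every edge of a neighborhood graph is expensive, so Li and Sang (2019) keep only a spanning tree. Zhang, Yu, Zhu and Wang (2024) add a spline intercept and propose the forest lasso, which averages fits over random spanning trees and then refits on an adaptive tree.

Trees enter these methods to save computation, and in denoising they are known to cost accuracy. Yet the forest lasso is more accurate than the graph lasso in the experiments of Zhang et al. (2024). Those experiments differ from denoising in one basic respect: the covariates are continuous random fields. Nearby locations have almost the same covariate vector, so some changes of the coefficients barely change the fit, and the penalty has to choose among them. Is the full graph still the better penalty?

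We show that it is not, unless the covariates are very rough. The main results are as follows.

- We determine the exact worst-case exponent of the graph lasso for $\nu<1$. The lower bound uses only two contiguous clusters and allows data-driven tuning. For $1<\nu<2$, a fixed two-cluster coefficient stays away from every possible output of the method, with probability at least $1/3$.
- We prove a polynomial rate for the tree lasso for every $\nu<2$. It beats the graph lasso whenever $\nu>(\sqrt{73}-7)/6\approx0.257$ and $\nu\ne1$. The bound extends to averages over the usual random spanning trees.
- As a benchmark, we find the minimax rate for $\nu<1$ with an unknown smooth intercept.

Section 2 reviews earlier work. Section 3 sets up the model and the estimators, Section 4 states the results, and Section 5 discusses their scope. The assumptions and all proofs are in the Supplementary Material.

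## 2 Related Works

The comparison between trees and graphs is well understood in denoising, where the only covariate is the constant one. For signals of total variation $O(\sqrt n)$ on a planar grid, the graph lasso has error $n^{-1/2}$ up to logarithms (Hütter and Rigollet, 2016), which is minimax (Sadhanala et al., 2016). Padilla et al. (2018) obtain $n^{-1/3}$ for trees and show that this is the minimax rate over the corresponding total variation ball of a bounded-degree tree. Our results reverse this ordering.

For clustered regression, the error bounds of Zhang et al. (2024) rest on a well-conditioned oracle design and do not involve the smoothness of the covariates. Local collinearity is a familiar empirical problem in geographically weighted regression (Wheeler and Tiefelsdorf, 2005). Bolin and Wallin (2024), Datta and Stein (2025) and Huang (2026) show how covariate smoothness governs the estimation of a spatially constant slope. They do not treat unknown clusters or fusion penalties.

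The lasso is known to be suboptimal for certain specially constructed correlated designs (Dalalyan et al., 2017; Zhang, Wainwright and Jordan, 2017). Here the design is a standard spatial one, and the gap is between two lasso penalties. We know of no earlier rate for either penalty that accounts for this design.

Several of our tools are borrowed. The boundary class is the box-counting class of Scott and Nowak (2006). Lemma 1 is a sample version of local nondeterminism (Pitt, 1978), and Lemma 3 is an elementary form of a result of Cohen et al. (1999). The damped test function in Theorem 2 is modeled on those used for elliptic equations with measure data (Boccardo and Gallouët, 1989). Theorem 3 uses wavelet thresholding (Donoho and Johnstone, 1994).

## 3 Model and Method

The sites $s_1,\dots,s_n$ form an $N\times N$ grid in $[0,1]^2$, with neighborhood graph $\mathcal G$. We observe $x_i=x(s_i)\in\mathbb R^p$, where $p\ge2$, and

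$$y_i=g(s_i)+x_i^\top\beta_i+\epsilon_i .$$

The field $x$ is Gaussian with Matérn-type smoothness $\nu$. The exponential covariance used in the simulations of Zhang et al. (2024) has $\nu=1/2$.

For dyadic $h\in[1/N,1]$, an *$h$-cell* is the set of sites in a dyadic square of side $h$. Site $i$ is a *boundary site* if $\beta_j\ne\beta_i$ for some neighbor $j$. The class $\mathcal B_n$ consists of all $\beta\in[-1,1]^{n\times p}$ such that, for every such $h$, at most $L/h$ of the $h$-cells contain a boundary site. For suitable $L$, it contains any partition by finitely many curves of finite length.

### 3.1 Graph Lasso and Tree Lasso

For a spanning subgraph $H$ of $\mathcal G$, put $\mathcal P_H(b)=\sum_{ij\in H}\|b_i-b_j\|_1$, and write $(Xb)_i=x_i^\top b_i$. Consider any solution

$$(\hat g,\hat\beta)\in\mathop{\arg\min}_{f\in\mathbb S,\ b\in\mathbb R^{n\times p}}\ \tfrac12\|y-f-Xb\|^2+\rho\mathcal J(f)+\lambda\mathcal P_H(b),\tag{1}$$

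where $\mathbb S$ is a spline space, $\mathcal J$ is a roughness penalty, $\lambda>0$ and $\rho\ge0$. The *graph lasso* has $H=\mathcal G$. The *tree lasso* has $H=T$, a spanning tree. A known intercept corresponds to $g=0$ and $\mathbb S=\{0\}$.

We clip each fitted coefficient to $[-1,1]$ and measure error by

$$\mathrm{MSE}=\frac1n\sum_i\|\operatorname{clip}(\hat\beta_i)-\beta_i\|^2 .$$

Clipping can only reduce the error, so our lower bounds also hold without it.

### 3.2 Local Trees

Let $\kappa\ge2$. A tree $T$ is *$\kappa$-local at scale $h$* if the following holds for every $h$-cell $B$ whose square is at least $\kappa h$ from the edge of the domain. There is a set $S_B\supset B$, lying within distance $\kappa h$ of the center of $B$, that is joined to its complement by at most $\kappa$ edges of $T$.

The Hilbert path visits the sites of each cell consecutively. It is therefore $2$-local at every scale, with $S_B=B$.

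## 4 Theoretical Properties

Assumptions (C1)–(C4) of Section A are in force, and $n$ is sufficiently large. We write $A\lesssim B$ for $A\le C(\log n)^CB$. The first result measures how far the covariates are from collinear on a set of sites.

**Lemma 1.** *Let $n^{-1/2}\log^2n\le r\le1$, and let $P$ be a nonrandom set of at least $nr^2$ sites. With probability at least $1-n^{-3}$, every $b\in\mathbb R^p$ and every affine function $f$ satisfy*

$$\frac1{|P|}\sum_{i\in P}\{x_i^\top b-f(s_i)\}^2\ \ge\ c\,(r/\log n)^{2\nu}\|b\|^2 .$$

**Theorem 1 (graph lasso).** *Let $g=0$.*

*(i) Let $0<\nu<1$. There is $\beta\in\mathcal B_n$ with two contiguous clusters such that the following holds for any nonrandom list of at most $n$ pairs $(\lambda,\rho)$. With probability at least $1/3$, all graph lasso solutions for all pairs on the list satisfy*

$$\mathrm{MSE}\ \ge\ c\,n^{-\frac{1-\nu}{2+2\nu}} .$$

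*(ii) Let $1<\nu<2$. There is a fixed partition of the square into two polygonal clusters, with fixed coefficients, such that the following holds with probability at least $1/3$ over $x$. For every response vector $y$ and every $(\lambda,\rho)$, all graph lasso solutions satisfy $\mathrm{MSE}\ge c$.*

*(iii) Let $0<\nu<1$, $\mathbb S=\{0\}$ and $\lambda=\log^3n$. Then $\sup_{\mathcal B_n}\mathbb E\,\mathrm{MSE}\lesssim n^{-\frac{1-\nu}{2+2\nu}}$.*

Part (i) covers a grid search by BIC, by cross-validation, or even by the true error. The obstruction is the field $(x_2,-x_1,0,\dots,0)$. Adding it to the coefficients on any set leaves the fit unchanged. On a narrow cluster, this trades a jump in one coefficient for a cheaper jump in another.

**Theorem 2 (tree lasso).** *Let $0<\nu<2$, $g=0$ and $\mathbb S=\{0\}$. Let $h_n$ be the largest dyadic number not exceeding $n^{-(4-2\nu)/(10+7\nu)}$. If $T$ is nonrandom and $\kappa$-local at scale $h_n$, then the tree lasso with $\lambda=n^{(2+3\nu)/(10+7\nu)}$ satisfies*

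$$\sup_{\mathcal B_n}\mathbb E\,\mathrm{MSE}\ \lesssim\ \kappa^2\,n^{-\frac{4-2\nu}{10+7\nu}} .$$

**Corollary 1 (random trees).** *In the setting of Theorem 2, draw any number of trees from the square lattice, independently of the data. Let each be a uniform spanning tree, or a minimum spanning tree for i.i.d. continuous edge weights. The average of the clipped tree lasso fits has worst-case risk at most $n^{-(4-2\nu)/(10+7\nu)+o(1)}$.*

The intuition is that a boundary of unit length costs about $N$ edges of the graph, however coarsely it is drawn. On a local tree, drawing it at resolution $h$ costs only about $1/h$ edges. A tree can therefore afford a large $\lambda$, which prevents the coefficients from following the fine structure of the covariates.

The tree exponent exceeds the graph exponent exactly when $3\nu^2+7\nu>2$. This gives the threshold quoted in Section 1.

**Theorem 3 (minimax rate).** *Let $0<\nu<1$, and let $g$ range over twice continuously differentiable functions with second derivatives bounded by $L$. Then*

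$$c\,n^{-\frac1{2+2\nu}}\ \le\ \inf_{\hat\beta}\ \sup_{g,\ \beta\in\mathcal B_n}\mathbb E\,\mathrm{MSE}\ \lesssim\ n^{-\frac1{2+2\nu}} .$$

Thus the graph lasso attains only the fraction $1-\nu$ of the optimal exponent.

## 5 Discussion

With continuous covariates, the choice of edges in a fusion penalty affects the rate and even consistency. Keeping all of them can be worse than keeping a tree chosen without looking at the data.

Theorem 2 is only an upper bound, and we do not claim that trees are optimal. At $\nu=1/2$, the cellwise least squares step of Section G, run without thresholding on cells of side about $n^{-1/4}$, already has risk $\lesssim n^{-1/4}$. Theorem 2 also assumes a known intercept and one tree for all covariates within each fit. It does not cover covariate-specific trees or the adaptive refit of the forest lasso. Finally, the results are asymptotic and concern a regular grid. They establish a mechanism by which trees can win, but they do not show that it accounts for a particular finite-sample experiment.

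---

# SUPPLEMENTARY MATERIAL

## A Assumptions

- **(C1)** $N$ is a power of two and $n=N^2$. The sites are the centers of the dyadic squares of side $1/N$. The graph $\mathcal G$ consists of all horizontal and vertical nearest-neighbor edges and any set of edges between diagonal neighbors. This includes every Delaunay triangulation of the grid.
- **(C2)** The field $x$ is continuous, centered and Gaussian, with $\operatorname{Cov}\{x(s),x(t)\}=K(s-t)\Sigma$ and $\Sigma$ positive definite. The spectral density of $K$ lies between two positive multiples of $(1+\|\omega\|)^{-2\nu-2}$, where $0<\nu<2$. The errors are i.i.d. $N(0,1)$ and independent of $x$.
- **(C3)** The constant $L$ is fixed and exceeds a sufficiently large absolute constant.
- **(C4)** $\mathbb S$ is a nonrandom subspace of $\mathbb R^n$ of dimension at most $n/2$, and $\mathcal J$ is a nonrandom nonnegative quadratic form on it.

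Any other fixed error variance reduces to (C2) by rescaling.

## B Notations

The constants $c,C>0$ depend only on $p$, $L$ and the law of $x$. "With high probability" means with probability at least $1-C/n$. Since $\mathrm{MSE}\le4p$, the exceptional events do not affect our upper bounds. A subscript $P$ on a norm or penalty restricts it to the sites in $P$, or to the edges of $H$ inside $P$.

By (C2), $\max_i\|x_i\|\le C\sqrt{\log n}$ with probability at least $1-n^{-4}$. For $\nu\ne1$, also

$$\mathbb E\|x(s)-x(t)\|^2\le C\|s-t\|^{2\bar\nu},\qquad\bar\nu=\min(\nu,1).\tag{2}$$

Let $u=y-\hat g-X\hat\beta$ be the residual in (1). Optimality gives vectors $z_{ij}=-z_{ji}\in[-1,1]^p$ with $z_{ij}^\top(\hat\beta_i-\hat\beta_j)=\|\hat\beta_i-\hat\beta_j\|_1$ and

$$\langle u,Xv\rangle=\lambda\sum_{ij\in H}z_{ij}^\top(v_i-v_j)\qquad\text{for all }v\in\mathbb R^{n\times p}.\tag{3}$$

For $1\le m\le n$, any spanning tree of $\mathcal G$ can be split into connected *pieces* with sizes in $[m,9m]$. To see this, root it at a leaf and repeatedly remove a minimal descendant subtree with at least $m$ vertices. Such a subtree has at most $1+7m$ vertices. Merge any final remainder into an adjacent piece.

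## C Supporting Lemmas

**Lemma 2.** *Let $r$ be as in Lemma 1, and fix a partition of the sites into sets $P$ with $|P|\ge nr^2$. With high probability, for all $F\in\mathbb R^{n\times p}$ and all vectors $b_P\in\mathbb R^p$,*

$$\sum_i\min(1,\|F_i\|^2)\ \lesssim\ r^{-2\nu}\|XF\|^2+r^{-\nu}\sum_P|P|\,\omega_P,\qquad\omega_P^2=\frac1{|P|}\sum_{i\in P}\|F_i-b_P\|^2 .$$

*Proof.* Lemma 1 and the triangle inequality give $r^\nu\|b_P\|\lesssim|P|^{-1/2}\|XF\|_P+\omega_P$ for every $P$. Hence the mean of $\|F_i\|^2$ over $P$ is $\lesssim r^{-2\nu}(\|XF\|_P^2/|P|+\omega_P^2)$. Use $\min(1,A+B^2)\le A+B$ for $A,B\ge0$, multiply by $|P|$, and sum. ∎

**Lemma 3.** *Let $f$ be a real array on an $m\times m$ lattice, where $m$ is a power of two. The absolute values of its nonconstant orthonormal Haar coefficients sum to at most $\frac32\log_2m$ times its lattice total variation.*

*Proof.* A Haar vector on a square of side $k$ has entries $\pm1/k$. Pair entries of opposite sign at distance $k/2$, either all along rows or all along columns. Telescoping each difference uses each edge at most $k/2$ times. So the coefficient is at most half the variation inside the square. There are three vectors per square and $\log_2m$ levels. ∎

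**Lemma 4.** *For fixed $x,\lambda,\rho$, the residual in (1) is an odd, $1$-Lipschitz function $u(y)$ of $y$. Moreover,*

$$\|u(\epsilon+X\beta)-u(\epsilon)\|^2\le2\lambda\mathcal P_H(\beta).$$

*Proof.* Minimizing over $f$ gives $u=W(y-X\hat\beta)$ for a fixed symmetric matrix $0\preceq W\preceq I$. Define the symmetric closed convex set

$$\mathcal K=\{q:\langle q,W^{1/2}Xb\rangle\le\lambda\mathcal P_H(b)\text{ for all }b\}.$$

By (3), $q=W^{1/2}(y-X\hat\beta)$ lies in $\mathcal K$ and attains equality at $b=\hat\beta$. Therefore $\langle W^{1/2}y-q,q'-q\rangle\le0$ for all $q'\in\mathcal K$, so $q$ is the projection of $W^{1/2}y$ on $\mathcal K$. Since $u=W^{1/2}q$, the first claim follows.

Let $q_1$ and $q_0$ correspond to $y=\epsilon+X\beta$ and $y=\epsilon$. Firm nonexpansiveness of projections gives

$$\|q_1-q_0\|^2\le\langle q_1-q_0,W^{1/2}X\beta\rangle\le2\lambda\mathcal P_H(\beta).\qquad∎$$

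**Lemma 5.** *Fix a spanning tree $T$ and $1\le M\le n$. With high probability, for all $F$,*

$$\langle\epsilon,XF\rangle\le C\sqrt{\frac{n\log n}M}\,\|XF\|+C\sqrt M\log n\ \mathcal P_T(F).$$

*Proof.* Split $T$ into pieces with sizes in $[M,9M]$. In a piece $P$, choose a root $o$ and expand $F_i-F_o$ along tree paths. In $\sum_P\epsilon_ix_i^\top(F_i-F_o)$, the increment on an edge is multiplied by the sum of $\epsilon_ix_i$ over the descendants of that edge in $P$. These sums are Gaussian given $x$, and with high probability all have norm at most $C\sqrt M\log n$.

Next, with high probability, the projection of $(\epsilon_i)_{i\in P}$ on the span of the $p$ covariates has norm at most $C\sqrt{\log n}$ for every $P$. Hence

$$\sum_{i\in P}\epsilon_ix_i^\top F_o\le C\sqrt{\log n}\,\big\{\|XF\|_P+C\sqrt{M\log n}\ \mathcal P_P(F)\big\}.$$

Sum over the at most $n/M$ pieces and apply Cauchy–Schwarz. ∎

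**Lemma 6.** *For $0<\eta<1$, let $\Phi(e)=(1+\|e\|_1)^{\eta-1}e$. If $z\in[-1,1]^p$ and $z^\top(a-b)=\|a-b\|_1$, then*

$$z^\top\{\Phi(a)-\Phi(b)\}\ \ge\ \tfrac\eta2\,\|\Phi(a)-\Phi(b)\|_1 .$$

*Proof.* Put $e_t=b+t(a-b)$ and $\psi_t=(1+\|e_t\|_1)^{\eta-1}$. For almost every $t$, the derivative of $\Phi(e_t)$ is $D_t=\psi_t(a-b)+\psi_t'e_t$, and $\|\psi_t'e_t\|_1\le(1-\eta)\psi_t\|a-b\|_1$. Thus

$$z^\top D_t\ge\eta\psi_t\|a-b\|_1\ge\tfrac\eta2\|D_t\|_1 .$$

Integrate over $[0,1]$. ∎

## D Proof of Lemma 1

Put $\ell=r/\log n$ and tile the plane by squares of side $\ell$. Color them by the parities of their two indices. One color class $\{B_j\}$ contains at least a quarter of $P$. Write $n_j=|P\cap B_j|$, so that $n_j\le4n\ell^2$.

Let $\phi_j$ be translates of one fixed smooth bump, dilated by $\ell$, such that $\phi_j=1$ on $B_j$ and the supports are disjoint. The function $\sum a_j\phi_j$ has $L^2$ norm at most $C\ell\|a\|$ and Sobolev $H^3$ norm at most $C\ell^{-2}\|a\|$. By interpolation, its $H^{1+\nu}$ norm is at most $C\ell^{-\nu}\|a\|$. Duality and (C2) then give, for every signed measure $\mu$ on the sites,

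$$\ell^{2\nu}\sum_j\mu(\phi_j)^2\le C\|\mu\|_{H^{-1-\nu}}^2\le C\iint K(s-t)\,d\mu(s)\,d\mu(t).$$

On the sites we may therefore represent the field as

$$x=x'+c_1\ell^\nu\sum_j\phi_j\xi_j,$$

where $c_1>0$ is a constant, the $\xi_j$ are i.i.d. $N(0,I_p)$, and $x'$ is an independent Gaussian field.

Fix a unit vector $b$ and an affine $f$, and condition on $x'$. Jensen's inequality on each $P\cap B_j$ gives

$$\sum_{i\in P}\{x_i^\top b-f(s_i)\}^2\ge c_1^2\ell^{2\nu}\sum_jn_j(\xi_j^\top b+t_j)^2$$

for some fixed numbers $t_j$. The events $|\xi_j^\top b+t_j|\ge1/2$ are independent, each with probability at least $1/2$. By Hoeffding's inequality, the last sum is at least $|P|/64$, except with probability

$$\exp\Big\{-\frac{(\sum n_j)^2}{8\sum n_j^2}\Big\}\le\exp(-\log^2n/128).$$

Take a union bound over $n^{-2}$-nets of the unit vectors $b$ and of the affine functions with root mean square at most $n$ on $P$. These nets have polynomial size. On the event $\max\|x_i\|\le C\sqrt{\log n}$, the approximation error is $o(\ell^\nu)$, and the claim is immediate for larger $f$. ∎

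## E Proof of Theorem 1

**Step 1: the coefficient.** For (i), take a dyadic $r\asymp N^{-1/(1+\nu)}$. For (ii), take $r=1/N$. Let $h$ be the largest power of $1/4$ not exceeding $c_0r^{1-\bar\nu}$. The small constant $c_0$ is chosen last, and no constant $C$ below depends on it.

Let $R=[0,\sqrt h]^2$. Divide $R$ into vertical strips of width $h$. Let $A$ be the union of every other strip, starting with the first, and the base $[0,\sqrt h]\times[0,h]$. Both $A$ and its complement in $[0,1]^2$ are connected, and their common boundary is one curve of bounded length. Hence

$$\beta_i=(1_A(s_i),0,\dots,0)$$

belongs to $\mathcal B_n$, and $\mathcal P_{\mathcal G}(\beta)\le CN$. In case (ii), $A$ does not depend on $n$.

Given a solution of (1), put $U=\{i\in R:\hat\beta_{i1}>1/2\}$. Let $I$ be the number of edges between $U$ and $R\setminus U$. Above the base there are at least $N/4$ disjoint row segments, each crossing one strip of $A$ and the following gap. If $1_U$ is constant on a segment, then $Nh$ of its sites have error at least $1/2$. Consequently,

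$$I<N/8\quad\Longrightarrow\quad\mathrm{MSE}\ge h/32.\tag{4}$$

In case (i), $h$ has order $n^{-(1-\nu)/(2+2\nu)}$. In case (ii) it is constant.

**Step 2: a constraint on the level set.** Relabel the first two covariates, if necessary, so that $\mathbb P\{|x_2(0)|>|x_1(0)|\}\ge1/2$. Let $\varsigma$ be the sign of $x_2(0)$. By continuity, there is a constant $a>0$ such that for all small $c_0$, with probability at least $0.44$,

$$\varsigma x_2(s)\ge|x_1(s)|+a\quad\text{and}\quad\|x(s)\|\le1/a\qquad\text{for all }s\in R.\tag{5}$$

The square $R$ is a union of $r$-cells. On each of them, let $\tilde x$ equal the value of $x$ at one fixed site of the cell. At most $CNh/r$ edges of $R$ join different cells. By (2) and Markov's inequality, with probability at least $0.99$,

$$\mathcal P_R(\tilde x)\le CNhr^{\bar\nu-1}\le Cc_0N.\tag{6}$$

Apply (3) to $v_i=\varsigma1_U(i)(\tilde x_{i2},-\tilde x_{i1},0,\dots,0)$. Three kinds of edge contribute to the sum.

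- An edge from $i\in U$ to $j\in R\setminus U$ has $z_{ij,1}=1$. By (5), it contributes at least $a$.
- An edge inside $U$ contributes at least $-\|\tilde x_i-\tilde x_j\|_1$.
- Each of the at most $CN\sqrt h$ edges leaving $R$ contributes at least $-2/a$.

With $\Delta_i=\varsigma(x_{i1}\tilde x_{i2}-x_{i2}\tilde x_{i1})$, we obtain

$$\lambda\,(aI-C\sqrt{c_0}\,N)\le\sum_{i\in U}u_i\Delta_i.\tag{7}$$

In case (ii), $\tilde x=x$ and so $\Delta=0$. For small $c_0$, (7) forces $I<N/8$, whatever the values of $y$, $\lambda$ and $\rho$. Together with (4), this proves (ii).

**Step 3: small $\lambda$ in case (i).** Let $\delta>0$ be a small constant, chosen independently of $c_0$. By Markov's inequality, with probability at least $0.99$, all but $n/8$ sites satisfy $\delta\le\|x_i\|_\infty\le\|x_i\|\le1/\delta$.

Suppose that a solution with $\lambda\le\delta^2$ has $\mathrm{MSE}\le h$. Since $h\to0$, all but $o(n)$ sites lie outside $R$ and satisfy $\|\hat\beta_i\|\le\delta^2$. Also, (3) gives $|u_i|\,\|x_i\|_\infty\le8\lambda$. Hence at least $3n/4$ sites satisfy

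$$|\epsilon_i-\hat g_i|=|u_i+x_i^\top\hat\beta_i|\le9\delta .$$

On any fixed set of at least $3n/4$ sites, the squared distance from $\epsilon$ to the restriction of $\mathbb S$ is chi-squared with at least $n/4$ degrees of freedom. It is at most $81\delta^2n$ with probability at most $(C\delta^2)^{n/8}$. For small $\delta$, the union bound over all $2^n$ sets tends to zero. So with probability at least $0.99-o(1)$, every solution with $\lambda\le\delta^2$ has $\mathrm{MSE}>h$.

**Step 4: the remaining $\lambda$ in case (i).** Under (5), $|\Delta_i|\le C\|x_i-\tilde x_i\|$. By (2), outside an event of probability $0.01+o(1)$,

$$\sum_{i\in R}\Delta_i^2\le Cnhr^{2\nu}\le Cc_0N,\qquad\max_{i\in R}|\Delta_i|\le Cr^\nu\sqrt{\log n}.$$

Write $u^0=u(\epsilon)$ for the residual from fitting pure noise. Lemma 4 gives $\|u-u^0\|^2\le C\lambda N$, so

$$\sum_{i\in U}(u_i-u_i^0)\Delta_i\le CN\sqrt{c_0\lambda}.\tag{8}$$

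Condition on $x$. By Lemma 4, each Haar coefficient of $(u_i^0\Delta_i)_{i\in R}$ is an odd function of $\epsilon$ with Lipschitz constant at most $\max|\Delta_i|$. By Gaussian concentration, with high probability all these coefficients are at most $Cr^\nu\log n$ in absolute value, simultaneously over the tuning list. By Lemma 3, the Haar coefficients of $1_U$, including the constant one, have absolute sum at most $N+CI\log n$. Parseval's identity gives

$$\sum_{i\in U}u_i^0\Delta_i\le Cr^\nu\log^2n\,(N+I)=o(N+I).\tag{9}$$

For $\lambda>\delta^2$, (7)–(9) yield

$$aI\le C\sqrt{c_0}\,(1+1/\delta)N+o(N+I).$$

Choose $c_0$ so small that this forces $I<N/8$, and apply (4). The events used in Steps 2–4 hold together with probability at least $0.41-o(1)$. This proves (i).

**Step 5: the upper bound.** Let $\beta\in\mathcal B_n$, so that $\mathcal P_{\mathcal G}(\beta)\le CN$. Put $e=\hat\beta-\beta$. Taking $v=e$ in (3) gives

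$$\|Xe\|^2+\lambda\mathcal P_{\mathcal G}(e)\le\langle\epsilon,Xe\rangle+2\lambda\mathcal P_{\mathcal G}(\beta).$$

Let $\bar e$ be the spatial mean of $e$. With high probability, all Haar coefficients of the arrays $(\epsilon_ix_{ik})_i$ are at most $C\log n$ in absolute value. Lemma 3 then gives

$$\langle\epsilon,X(e-\bar e)\rangle\le C\log^2n\,\mathcal P_{\mathcal G}(e),\qquad\|e-\bar e\|\le C\log n\,\mathcal P_{\mathcal G}(e).$$

Projecting $\epsilon$ on the span of the $p$ covariates gives, with high probability,

$$\langle\epsilon,X\bar e\rangle\le C\sqrt{\log n}\,\|X\bar e\|\le C\sqrt{\log n}\,\|Xe\|+C\log^2n\,\mathcal P_{\mathcal G}(e).$$

Since $\lambda=\log^3n$, it follows that $\|Xe\|^2+\mathcal P_{\mathcal G}(e)\lesssim N$.

Apply Lemma 2 to the $r$-cells, with $r\asymp N^{-1/(1+\nu)}$ and $b_P$ the mean of $e$ on $P$. Lemma 3 gives $\omega_P\lesssim\mathcal P_P(e)/(Nr)$. Therefore

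$$\mathrm{MSE}\le\frac{4p}n\sum_i\min(1,\|e_i\|^2)\lesssim\frac{r^{-2\nu}}N+r^{1-\nu}\asymp n^{-\frac{1-\nu}{2+2\nu}}.\qquad∎$$

## F Proofs of Theorem 2 and Corollary 1

Put $h=h_n$ and $r=n^{-4/(10+7\nu)}$. These choices satisfy

$$\lambda=nr^{2+\nu}\le N,\qquad h^2\asymp r^{2-\nu},\qquad r^{-2\nu}\lambda^{-2}\asymp h.\tag{10}$$

We may assume $\kappa h\le1/8$, since otherwise the bound is trivial. Let $e=\hat\beta-\beta$.

**Step 1: cutting out the boundaries.** Call the $h$-cells at distance $\lceil\kappa\rceil h$ from the edge of the domain the *ring*, and the closer cells the *margin*. Let $Z$ be the union of the margin and the sets $S_B$, where $B$ runs over the ring and over all non-margin cells that contain a boundary site.

At most $(L+4)/h$ sets $S_B$ are used. Every neighbor of the margin lies in the margin or the ring, so each tree edge leaving $Z$ leaves some $S_B$. Thus $Z$ contains all boundary sites, and

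$$|Z|\le C\kappa^2hn,\qquad\#\{\text{edges of }T\text{ leaving }Z\}\le C\kappa/h.\tag{11}$$

**Step 2: a crude bound.** Compare the objective (1) at $\hat\beta$ and at $\beta$. Since $\lambda\mathcal P_T(\beta)\le Cn$, with high probability $\|Xe\|^2\le Cn$ and $\mathcal P_T(e)\le Cn$. In particular, $\|e_i-e_1\|\le Cn$ for all $i$. Lemma 1, applied to the whole grid with $r=1$, gives $\|e_1\|\lesssim n$. Hence $\max_i\|e_i\|_1\le n^2$.

**Step 3: a basic inequality away from the boundaries.** Take $\eta=1/\log n$ in Lemma 6. Set $F_i=\Phi(e_i)$ outside $Z$ and $F_i=0$ on $Z$. By Step 2, $\|F_i\|_1\le(1+n^2)^\eta\le8$. Each $F_i$ equals $e_i$ times a scalar in $[0,1]$, so $\langle Xe,XF\rangle\ge\|XF\|^2$.

Apply (3) with $v=F$. If both ends of an edge lie outside $Z$, then $\beta_i=\beta_j$. Hence $z_{ij}^\top(e_i-e_j)=\|e_i-e_j\|_1$, and Lemma 6 applies to that edge. Edges inside $Z$ contribute zero. On edges leaving $Z$ we have $\|F_i-F_j\|_1\le8$. Using $u=\epsilon-Xe$ and (11), we get

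$$\|XF\|^2+\frac{\lambda\eta}2\mathcal P_T(F)\le\langle\epsilon,XF\rangle+\frac{C\lambda\kappa}h .$$

Apply Lemma 5 with $M=\lambda^2/\log^6n$, which lies in $[1,n]$. Its penalty term has coefficient $C\lambda/\log^2n=o(\lambda\eta)$ and is absorbed on the left. This leaves

$$\|XF\|^2+\lambda\mathcal P_T(F)\ \lesssim\ \frac n{\lambda^2}+\frac{\lambda\kappa}h.\tag{12}$$

**Step 4: from fitted values to coefficients.** Split $T$ into pieces with sizes in $[nr^2,9nr^2]$. Let $b_P$ be the value of $F$ at one site of $P$. Since $P$ is connected, $\omega_P\le\mathcal P_P(F)$. Lemma 2, (10) and (12) give

$$\frac1n\sum_i\min(1,\|F_i\|^2)\lesssim\frac{r^{-2\nu}}n\big\{\|XF\|^2+\lambda\mathcal P_T(F)\big\}\lesssim\frac{r^{-2\nu}}{\lambda^2}+\frac{\kappa r^{2-\nu}}h\lesssim\kappa h .$$

Outside $Z$ we have $\|F_i\|_1\ge\frac12\min(1,\|e_i\|_1)$. So the clipped squared error there is at most $C\min(1,\|F_i\|^2)$. By (11), the sites of $Z$ add at most $C\kappa^2h$ to the MSE. This proves Theorem 2. ∎

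**Proof of Corollary 1.** We use the crossing estimate of Aizenman et al. (1999, Sections 4–6), in which boundary conditions are handled by free–wired bracketing. For either tree model and every $\gamma>0$, there are $k$ and $C_\gamma$ with the following property. An annulus contained in the grid, with radii $C_\gamma\le t<t'$ in lattice units, is traversed by $k$ disjoint tree paths with probability at most $C_\gamma(t/t')^\gamma$.

Fix a small $\varepsilon>0$, and put $\kappa=n^\varepsilon$ and $\gamma=2/\varepsilon$. Around each $h$-cell in the definition of locality, take the annulus with radii $h$ and $\kappa h$. Except with probability $C_\gamma/n$, none of these annuli has $k$ disjoint traversals.

By Menger's theorem, fewer than $k$ vertices then separate the inner disc from the exterior in the tree. Delete the at most $4k$ tree edges at these vertices, and let $S_B$ be the union of the components meeting the inner disc. This shows that the tree is $\kappa$-local at scale $h$.

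Conditionally on such a tree, Theorem 2 bounds the risk by $n^{2\varepsilon}h$ up to logarithms. Convexity of the squared error transfers the bound to the average. Since $\varepsilon$ was arbitrary, the corollary follows. ∎

## G Proof of Theorem 3

Take a dyadic $r\asymp n^{-1/(2+2\nu)}$.

**Lower bound.** Let $g=0$. Set $\beta=b_j$ on the $j$th $r$-cell $P_j$ of the bottom row, and $\beta=0$ elsewhere. Every such $\beta$ with $b_j\in[-1,1]^p$ belongs to $\mathcal B_n$. Give all coordinates independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

Condition on $x$. Choose a unit vector $v_j$ orthogonal to the covariate vector at one fixed site of $P_j$, which is possible because $p\ge2$. The Fisher information of the data in this direction is $\mathcal I_j=\sum_{P_j}(x_i^\top v_j)^2$. By (2), $\mathbb E\,\mathcal I_j\le Cnr^{2+2\nu}\le C$.

The van Trees inequality (Gill and Levit, 1995) gives, for any estimator and any $i\in P_j$,

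$$\mathbb E\big[\{v_j^\top(\hat\beta_i-b_j)\}^2\,\big|\,x\big]\ge(\mathcal I_j+\pi^2)^{-1}.$$

By Jensen's inequality, the right side has expectation at least $c$. The row contains $nr$ sites, so the Bayes risk is at least $cr$.

**Upper bound.** Put $\Lambda=\log^2n$. On each $r$-cell, regress $y$ on $x$ and an affine function of location. Clip the coefficients of $x$ to $[-\Lambda,\Lambda]$, obtaining an array $\tilde b$ on the coarse lattice of cells. For each covariate, soft-threshold the nonconstant Haar coefficients of $\tilde b$ at level $\Lambda$. Call the resulting array $\hat b$, and use it as a cellwise constant estimate.

Let $b_j$ be the value of $\beta$ at one site of cell $j$. Call a cell *clean* if it has no boundary site. At most $L/r$ cells are not clean, and adjacent clean cells share the same value. Hence $b$ has total variation at most $C/r$ on the coarse lattice.

Condition on a field $x$ for which Lemma 1 holds on every cell. On a clean cell, $g$ is within $Cr^2$ of an affine function. The regression coefficient therefore has bias $\lesssim r^{2-\nu}\le r$. Its noise $\xi_j$ is centered Gaussian, with covariance at most

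$$\frac{C\log^2n}{nr^{2+2\nu}}\,I_p\preceq C\log^2n\ I_p .$$

These noises are independent across cells. Put $\xi_j=0$ on the other cells. With high probability, all entries and all Haar coefficients of $\xi$ are $o(\Lambda)$, so no clean cell is clipped. Thus $\tilde b=b+\xi+w$ with $\|w\|^2\lesssim1/r$.

For a nonconstant Haar vector $\psi$, the error after thresholding is at most $|\langle w,\psi\rangle|+\min(|\langle b,\psi\rangle|,2\Lambda)$. For the constant vector it is at most $|\langle w,\psi\rangle|+\Lambda$. Summing over covariates and Haar vectors, Lemma 3 gives

$$\|\hat b-b\|^2\le2\|w\|^2+4\Lambda\sum_{\psi\text{ nonconstant}}\|\langle b,\psi\rangle\|_1+2p\Lambda^2\lesssim1/r .$$

Finally, $\mathrm{MSE}\le r^2\|\hat b-b\|^2+4pLr\lesssim r$. ∎
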